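# Limits of Failure Rate Bounds Based on Column Intersection Counts for In-place Bit-flipping Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santini, Barenghi, Pelosi, Baldi and Chiaraluce proposed to discard weak QC-LDPC/MDPC keys through a code-specific bound on the failure rate of randomized in-place bit flipping. Their bound depends on the key only through the histograms of its column intersections. We study how small a valid bound of this kind can be. Consider $t$ random errors and the keys with two circulant blocks of size $p$, column weight $v$ and no 4-cycles, all of which have the same histograms. Let $\ell=\ln(p/(tv))$. Assume that $v$ is large, $\ln(2p)\le v^{1/10}$, $\ln\ln v\le\ell\le\ln v$, and $t$ exceeds a suitable constant times $v\ln\ln v$. We prove that the best valid bound, over all numbers of iterations and all thresholds fixed in advance, is
$$\exp\Big(-\Theta\Big(v\ell\,\big(1+\ln\tfrac{\ln v}{\ell}\big)\Big)\Big).$$
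One iteration already gives $\exp(-\Theta(v\ell))$, so further iterations improve the certifiable exponent by a factor of only $O(\ln\ln v)$. The obstruction is a weak key without 4-cycles. The matching bound needs two iterations and no independence assumption. All results are asymptotic.

## 1 Introduction

Quasi-Cyclic Low- and Moderate-Density Parity-Check (QC-LDPC/MDPC) codes yield code-based cryptosystems with compact keys. Their iterative decoders sometimes fail, and failures leak the private key [6]. Security against chosen ciphertext attacks therefore requires a Decoding Failure Rate (DFR) far too small to be simulated [8].

Santini et al. [12] addressed this problem for the Randomized In-Place Bit-Flipping (RIP-BF) decoder. Following [13], they bound the probability of a wrong decision by counting subset sums in the rows of the matrix $\mathbf\Gamma$ of column intersections. They combine these bounds over several iterations under an independence assumption, and propose to reject the keys whose resulting estimate is too high. The computation uses only how often each value occurs in each row of $\mathbf\Gamma$. We call these data the *profile* of the key. The maximum column intersection, used in [14,15], and the number of 4-cycles, used in [10], are also functions of the profile.

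For one iteration, the subset-sum method gives an unconditional bound [13]. For more iterations, the analysis in [15] assumes independent decisions, and the recent estimates in [1,2] rest on statistical models. In the other direction, error floors are known to arise from codewords of weight $2v$ [3] and from near-codewords of weight $v$ [2]. With $\ell=\ln(p/(tv))$, an error contains half of one of these words with probability $\exp(-\Theta(v(\ell+\ln v)))$. The one-iteration exponent is only of order $v\ell$. This leaves open how much of the gap a profile-based bound can close.

The closest earlier construction is that of Wang, Wang and Wang [16], who showed experimentally that keys gathered in an interval fail often on errors gathered in an interval. Our key is also gathered. It has no 4-cycles, however, and its failure rate is bounded below by a proof that covers every threshold vector.

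**Contributions.** Throughout, $v$ is large, the length $n$ satisfies $\ln n\le v^{1/10}$, and the thresholds are fixed in advance and at least $\lceil v/2\rceil$, as in [12]. Statements on keys concern two circulant blocks and $2v\le t\le p/(8v)$. Put $\Lambda=1+\ln(\ln v/\ell)$.

- We prove an unconditional two-iteration bound for regular codes with column intersections at most $\ln v$ (Theorem 1). It consists of the subset-sum count of [12], taken at level $Cv$ instead of about $v/2$ for any $1\le C\le\ln\ln v$, plus a remainder.
- We construct a key without 4-cycles that defeats every threshold vector (Theorem 2). If $\ell\le\ln v$ and $t$ exceeds a constant times $v\Lambda$, its DFR is at least $\exp(-O(v\Lambda(\ell+\Lambda)))$.
- If also $\ell\ge\ln\ln v$, the two results match, and the best exponent certifiable from the 4-cycle-free profile is $\Theta(v\ell\Lambda)$. In the MDPC regime $t=\lfloor\kappa v\rfloor$, $p=v^{2+o(1)}$, with $\kappa$ a large constant, it is $e^{-\Theta(\kappa)}v\ln v$ (Theorem 3).

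## 2 Preliminaries

Let $\mathbf H$ be a $(v,w)$-regular parity-check matrix with $n$ columns, column weight $v$ and row weight $w\ge v$. We identify each *position* (column) with its set of *checks* (rows). Let $\gamma_{x,y}=|x\cap y|$ for $x\neq y$, let $\gamma_{x,x}=0$, and let $\gamma=\max\gamma_{x,y}$. As in [12], $\mathcal N(\gamma_{z,:},t,\mathtt{thr})$ is the number of $t$-sets $E$ of positions with $\sum_{x\in E}\gamma_{z,x}\le\mathtt{thr}$.

We always assume that $v$ is sufficiently large and $\ln n\le v^{1/10}$. The constants $c_i,C_i>0$, and those hidden in $O(\cdot)$, are absolute.

The RIP-BF decoder takes a vector $\mathbf b=(b_1,b_2,\dots)$ of any finite length, with $\lceil v/2\rceil\le b_k\le v$. Iteration $k$ visits all positions in a fresh uniformly random order. It flips a position, and updates the syndrome at once, if the number $\mathtt{upc}$ of its unsatisfied checks is at least $b_k$. A null syndrome causes no flips, so early termination can be ignored. We write $\mathrm{DFR}(\mathbf H,\mathbf b)$ for the probability that a uniform error of weight $t$ is not recovered.

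The *state* is the set $E$ of wrongly estimated positions. Let $\sigma_c(E)=-1$ if check $c$ lies in an odd number of members of $E$, and $\sigma_c(E)=1$ otherwise. The *field* of a position $y$ is
$$f_y(E)=\sum_{c\in y}\sigma_c(E\setminus\{y\}).$$
Its *gain* is $2\,\mathtt{upc}-v$, which equals $f_y(E)$ if $y\in E$ and $-f_y(E)$ otherwise. Iteration $k$ flips $y$ exactly when its gain is at least $2b_k-v\ge0$. Flipping another position changes $f_y$ by at most $2\gamma$. With threshold $\lceil v/2\rceil$, a positive field gives a correct decision.

A *key* $\mathbf H(A,A')$ is given by two $v$-subsets of $\mathbb Z_p$. Its $n=2p$ positions are the sets $x+A$ and $x+A'$, for $x\in\mathbb Z_p$. For keys we always assume $2v\le t\le p/(8v)$, and we put
$$\mu=tv/p,\qquad \ell=\ln(1/\mu)>2 .$$
A key is *4-cycle-free* if $\gamma=1$. Every row of $\mathbf\Gamma$ then has $v(2v-1)$ ones, so all such keys have the same profile.

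We use the inequalities of Hoeffding [7] and McDiarmid [11]. We also use the bound $\Pr(X\ge k)\le(e\,\mathbb EX/k)^k$ for hypergeometric $X$.

**Lemma 1.** Let $E$ be a uniform $t$-set with $t\le n/2$. If $X\subseteq U$, $|X|\le t/2$ and $|U|\le n/4$, then
$$\Pr(E\cap U=X)\ge\big(t/(2n)\big)^{|X|}e^{-4t|U|/n}.$$

*Proof.* We have $\Pr(X\subseteq E)\ge(t/(2n))^{|X|}$. Draw the remaining errors one by one. Each avoids $U$ with conditional probability at least $1-2|U|/n\ge e^{-4|U|/n}$. ∎

## 3 Bounding the DFR of a Given Code

### 3.1 Assessing One Iteration

The following baseline shows that the subset-sum bound of [12,13] cannot be improved much for one iteration.

**Proposition 1.** For every 4-cycle-free key, the DFR of one iteration with the best threshold is $\exp(-v\ell/2+O(v))$.

*Proof.* With threshold $\lceil v/2\rceil$, the first wrongly decided position intersects at least $v/2$ other positions in error. This has probability at most $n(2e\mu)^{v/2}$.

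Conversely, fix a position $z$ and $k=\lfloor v/2\rfloor+1$ of its checks. Let $U$ consist of $z$ and the positions intersecting it. Suppose that $z$ is visited first, and that $E\cap U$ consists of $z$ and one more position on each fixed check. Then no threshold corrects $z$. By Lemma 1, this has probability at least
$$n^{-1}(2v-1)^k(\mu/4v)^{k+1}e^{-O(v)}=\mu^{v/2}e^{-O(v)}.\qquad∎$$

### 3.2 Assessing Two Iterations

The second iteration can fail only if the first makes many wrong decisions. The next lemma bounds their joint probability without treating them as independent.

**Lemma 2.** Let $1\le\gamma\le\ln v$, $1\le C\le\ln\ln v$, $w\ge v$, $m=\lceil v^{0.8}\rceil$ and $N=mv$. Let $X_1,\dots,X_N$ be sets of at most $w$ positions. Suppose that each position lies in at most $\gamma m$ of them, and each pair of positions in at most $\gamma$. Let $E$ contain each position independently with probability $\theta\le C/w$. Then the event
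$$\sum_j|E\cap X_j|\le CN\quad\text{and}\quad\sum_j(-1)^{|E\cap X_j|}\le\tfrac12e^{-2C}N \tag{1}$$
has probability at most $\exp(-c_0e^{-3C}v\ln v/\gamma)$.

*Proof.* See Appendix A.

**Theorem 1.** Let $\mathbf H$ be $(v,w)$-regular with $w\ge v$ and $\gamma\le\ln v$. Let $1\le C\le\ln\ln v$ and $1\le t\le Cn/w$. For $\mathbf b=(\lceil v/2\rceil,\lceil v/2\rceil)$,
$$\mathrm{DFR}(\mathbf H,\mathbf b)\le\sum_z\left(1-\frac{\mathcal N(\gamma_{z,:},t,Cv)}{\binom nt}\right)+\exp\left(-c_1e^{-3C}\,\frac{v\ln v}{\gamma}\right). \tag{2}$$

*Proof.* Fix the two orders, and let $m,N$ be as in Lemma 2. Suppose that the first iteration leaves fewer than $m$ errors. By induction, all fields during the second are at least $v-2\gamma m>0$, and decoding succeeds.

Otherwise, let $Z$ be the set of the first $m$ wrongly decided positions. For $z\in Z$ and $c\in z$, put $X_{z,c}=\emptyset$ if $c$ belongs to another member of $Z$. If it does not, let $X_{z,c}$ be the set of positions that contain $c$ and come after $z$. These $N$ sets depend only on $Z$ and the order. The nonempty ones come from distinct checks, so the family satisfies the hypotheses of Lemma 2.

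Let $E$ be the initial error. When $z$ is visited, its field is at most $0$. The term of this field for check $c$ is $(-1)^{|E\cap X_{z,c}|}$, except for at most $\gamma m$ shared checks. Hence
$$\sum_{c\in z}(-1)^{|E\cap X_{z,c}|}\le2\gamma m\le\tfrac12e^{-2C}v .$$
Moreover,
$$\sum_{z,c}|E\cap X_{z,c}|\le\sum_{z\in Z}\sum_{x\in E}\gamma_{z,x}. \tag{3}$$
The first term of (2) bounds the probability that $\sum_{x\in E}\gamma_{z,x}>Cv$ for some $z$. Outside this event, (1) holds.

A uniform $t$-set is the random set of Lemma 2 with $\theta=t/n$, conditioned on an event of probability at least $1/(n+1)$. Together with the union bound over $Z$, this costs a factor $(n+1)n^m\le\exp(3v^{0.9})$. The factor is absorbed by taking $c_1=c_0/2$. ∎

## 4 A Weak Key without 4-cycles

**Theorem 2.** There are absolute constants $\rho_0,C_0>0$ such that, for every large $v$, there are $v$-sets $A,A'$ of integers with the following property. Let $1/\ln v\le\rho\le\rho_0$ and $L=\ln(1/\rho)$. Let $C_0vL\le t\le p/(8v)$ and $\ln(2p)\le v^{1/10}$. Then $\mathbf H(A,A')$ is 4-cycle-free, and every threshold vector $\mathbf b$ satisfies
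$$\mathrm{DFR}(\mathbf H(A,A'),\mathbf b)\ge\exp\Big(-C_0v\big(\rho\ln v+L(\ell+L)\big)\Big).$$

Prescribing one error position costs about $\ell+\ln v$ in the exponent, so we prescribe only $O(\rho v)$ of them, the *seed*. Another $O(vL)$ errors, the *mask*, need only fall in two large windows, and cost $O(\ell+L)$ each. The mask makes most checks of a weight-$2v$ codeword nearly unbiased. The remaining checks form a chain, along which the decoder extends the seed to the whole codeword. This resembles the decoding wave of spatially coupled codes [9], but here the wave creates errors.

### 4.1 Building the Key

Take a prime $q\in(15v,30v]$ and put $D=6q$. The integers
$$u(x)=2qx+(x^2\bmod q),\qquad 0\le x<q,$$
form a Sidon set [5]: the sum $u(x)+u(y)$ determines $\{x,y\}$. Equivalently, all nonzero differences are distinct. Let $\varphi(x)=x+x^2/v$. For $1\le i\le v$, choose digits $\delta_i,\delta'_i\in\{0,1,2\}$ and set
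$$a_i=u\big(3\lfloor\varphi(i)\rfloor+\delta_i\big),\qquad a'_i=u\big(15v-3\lfloor\varphi(i)\rfloor+\delta'_i\big).$$
Let $A=\{a_i\}$ and $A'=\{a'_i\}$. These $2v$ integers are distinct. For large $C_0$ we have $p>8q^2$, so they form a Sidon set modulo $p$, and the key is 4-cycle-free.

Call $y/D$ the *coordinate* of an integer $y$. The coordinates of $a_i$ and $a'_i$ are within $2$ of $\varphi(i)$ and $5v-\varphi(i)$, respectively. The values $\varphi(i)$ lie in $[0,2v]$, with consecutive gaps between $1$ and $3$.

Consider the positions $\alpha_i=a_i+A'$ and $\alpha'_j=a'_j+A$, and put
$$T_s=\{\alpha_i,\alpha'_i:1\le i\le \min(s,v)\},\qquad K=T_v .$$
The check $a_i+a'_j$ belongs to $\alpha_i$, to $\alpha'_j$, and to no other member of $K$. Thus $K$ is the support of a codeword.

**Lemma 3.** The digits can be chosen, independently of $p$, so that the following holds. Take any position outside $K$, and index its checks by $i$, as $x+a_i$ or $x+a'_i$. For every interval $I$ of indices, at most $|I|/9+v^{2/3}$ of the corresponding checks lie in $A+A'$.

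*Proof.* See Appendix B.

We fix such digits.

### 4.2 Masking the Codeword

Put $R=\rho v$, $h=\rho^3v$ and $\varepsilon=6L/h$. Let $W$ be the set of positions $x+A$ such that $x$ has coordinate in
$$[3v-R-h,\;3v-R]\ \cup\ [5v+R,\;5v+R+h].$$
It is disjoint from $K$. The random mask $M$ contains each member of $W$ independently with probability $\varepsilon$.

Call $i,j\in\{1,\dots,v\}$ *neighbours*, written $i\sim j$, if $|\varphi(i)-\varphi(j)|\le R$. Define
$$\psi(i,s)=|\{j\le s:j\sim i\}|-|\{j>s:j\sim i\}| .$$

**Lemma 4.** With probability $1-o(1)$ the mask is *good*, meaning that $|M|=O(vL)$ and, for all $0\le s\le v$:

(a) $f_y(M\cup T_s)\ge\rho^{30}v/2$ for $y\notin K$, and $f_y(M)>0$ for $y\in K$;

(b) $|f_y(M\cup T_s)|=O(h)$ for $y\in W$;

(c) $f_y(M\cup T_s)=-\psi(i,s)+O(h)$ for $y\in\{\alpha_i,\alpha'_i\}$.

*Proof.* See Appendix C.

Since $\varphi$ is convex, an index away from the ends has more neighbours on its left than on its right. This imbalance drives the wave. To handle every threshold vector, we need a seed that is frozen above some level and can start the wave exactly at that level. Put $d=\lfloor\rho^{30}v/10\rfloor$.

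**Lemma 5.** Let $\rho_0$ be small enough. For each good $M$ there are $s_1\le3R$, a nonempty set $T\subseteq T_{s_1}$ and an integer $g^*$ such that:

(a) in each of the states $M\cup T$ and $M$, every position has gain at most $g^*$;

(b) $T_{s_1}\setminus T$ can be listed so that, when its members are added to $M\cup T$ in that order, each has gain at least $g^*$ just before it is added;

(c) if $s_1\le s\le v$ and $T_s\subseteq S\subseteq T_{s+d}$, then in state $M\cup S$ the members of $T_{s+d}\setminus S$ have gain above $g^*$, and the positions outside $K\cup M$ have negative gain.

*Proof.* See Appendix D.

### 4.3 Forcing a Decoding Failure

Lower bounds for maximum likelihood decoding use two errors with the same syndrome [3]. We use two errors whose syndromes *become* equal during decoding.

*Proof of Theorem 2.* Fix a good mask $M$, and take $s_1,T,g^*$ from Lemma 5. Let
$$J=\{a_i+10vD+A':1\le i\le|T|\}.$$
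Its members are pairwise disjoint, and $|J|=|T|<v/2$.

Let $U$ be the set of positions having a check with coordinate in $[-2v,22v]$, checks being read modulo $p$. Then $W\cup K\cup J\subseteq U$ and $|U|=O(v^2)$. For large $C_0$ we have $p>30vD$, $|U|\le n/4$ and $|M|+|T|\le t/2$.

Let $F$ be a set of $t-|M|-|T|$ positions outside $U$. Call $F$ *tame* if every position intersects fewer than $v/2$ other members of $F$. For uniform $F$, each of these counts has mean at most $2v^2t/(3n/4)\le v/6$. So $F$ is tame with probability at least $1-n(e/3)^{v/2}\ge1/2$.

For tame $F$, run the decoder with the same orders on the two weight-$t$ errors
$$E^{(1)}=M\cup T\cup F,\qquad E^{(2)}=M\cup J\cup F .$$

*The three parts do not interact.* The checks of $W\cup K$ have coordinates in $[2v,8v]$. Those of $J$ lie in $[12v,18v]$, and those of $F$ lie outside $[-2v,22v]$. A position spans a coordinate range shorter than $3v$, so it meets at most one of these three regions.

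Suppose that the state is contained in $W\cup K\cup J\cup F$. A correctly estimated position that misses the first region then has $\mathtt{upc}<v/2$, and is not flipped. The members of $J$ in the second run are corrected at their first visit. The members of $F$ are corrected at the same moments in both runs. For positions meeting the first region, Lemmas 4 and 5 give the actual gains.

*High thresholds.* By Lemma 5(a), no position meeting the first region is flipped as long as $2b_k-v>g^*$. If this holds for every $k$, the first run fails. Otherwise, let $k$ be the first iteration with $2b_k-v\le g^*$.

*Iteration $k$.* Split $K\setminus T_{s_1}$ into the cells $T_{s+d}\setminus T_s$, for $s=s_1,s_1+d,\dots$. Let $\Omega$ be the following event on the order of iteration $k$:

- among the positions of $U$, the order starts with $J$, followed by the list of Lemma 5(b);
- the cells are visited one after another, and $T\cup M$ comes after all of them, with other positions interleaved freely.

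Given the first condition, the rest of $U$ is uniformly ordered. A multinomial coefficient with $j$ parts and total $N$ is at most $j^N$. Therefore
$$\Pr(\Omega)\ge|U|^{-2s_1}\,(v/d+2)^{-(2v+|M|)}\ge\exp\big(-O(\rho v\ln v+vL^2)\big). \tag{4}$$

On $\Omega$, Lemma 5(b,c) shows that the first run flips all of $K\setminus T$. Until the last cell is complete, it flips no other position meeting the first region. By Lemma 4(a), the second run flips no position meeting that region during the same time.

When the last cell is complete, the two states are thus $M\cup K\cup F'$ and $M\cup F'$, for the same $F'\subseteq F$. Their syndromes are equal, so all later decisions coincide. The final states differ by $K$, and at least one run fails.

*Counting.* Each $E^{(i)}$ determines $M$, $F$ and $i$. Hence
$$\mathrm{DFR}\ge\sum_{M\text{ good}}\tfrac12\Pr(\Omega)\,\Pr(E\cap U=M\cup T).$$
By Lemma 1, the last factor is at least $(\mu/4v)^{|M|+|T|}e^{-O(v)}$. The seed contributes $(\mu/4v)^{|T|}\ge\exp(-O(\rho v(\ell+\ln v)))$.

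The probability $P(M)$ of drawing the mask $M$ is at most $\varepsilon^{|M|}$, and $\ln(4v\varepsilon)=O(L)$. So the mask contributes
$$(\mu/4v)^{|M|}\ge P(M)\Big(\frac{\mu}{4v\varepsilon}\Big)^{|M|}\ge P(M)\exp\big(-O(vL(\ell+L))\big).$$
The good masks have total probability $1-o(1)$. Together with (4), this proves the theorem. ∎

## 5 Assessing the Best Profile-based Bound

Define
$$\mathcal E(v,p,t)=-\ln\ \max_{\mathbf H}\ \inf_{\mathbf b}\ \mathrm{DFR}(\mathbf H,\mathbf b),$$
where $\mathbf H$ ranges over the 4-cycle-free keys. A valid DFR bound that depends only on $v,p,t,\mathbf b$ and the profile must be at least $e^{-\mathcal E}$ on every such key.

**Theorem 3.** Let $v$ be large, $\ln(2p)\le v^{1/10}$ and $t\le p/(8v)$.

(i) Let $\ell\le\ln v$, $\Lambda=1+\ln(\ln v/\ell)$ and $t\ge C_1v\Lambda$. Then
$$c_2\,v\ell\Lambda\le\mathcal E\le C_2\,v\Lambda(\ell+\Lambda).$$
In particular, $\mathcal E=\Theta(v\ell\Lambda)$ if $\ell\ge\ln\ln v$.

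(ii) Fix a sufficiently large constant $\kappa$, and let $t=\lfloor\kappa v\rfloor$ and $p=v^{2+o(1)}$. For all sufficiently large $v$,
$$c_1e^{-3\kappa}\,v\ln v\le\mathcal E\le e^{-c_3\kappa}\,v\ln v .$$

Both lower bounds on $\mathcal E$ are certified by (2), with two iterations.

*Proof.* For a 4-cycle-free key, $\sum_{x\in E}\gamma_{z,x}$ is hypergeometric with mean at most $\mu v$. The first term of (2) is therefore at most $n(e\mu/C)^{Cv}\le ne^{-Cv\ell/2}$. It vanishes if $Cv\ge t$.

For (i), take $C=\max(1,\Lambda/6)$. Since $\ln v=\ell e^{\Lambda-1}$, we have $e^{-3C}\ln v\ge e^{-4}\ell\Lambda/2$. This gives the lower bound. For the upper bound, apply Theorem 2 with $\rho=\min(\rho_0,\ell/\ln v)$, so that $L=O(\Lambda)$ and $\rho\ln v\le\ell$. If $\ell\ge\ln\ln v$, then $\Lambda\le\ell$.

For (ii), take $C=\kappa$ in Theorem 1 and $L=\kappa/(2C_0)$ in Theorem 2. As $\ell=o(\ln v)$, the latter gives $\mathcal E\le(C_0e^{-\kappa/(2C_0)}+o(1))\,v\ln v$. ∎

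The proof of Theorem 1 also shows that other keys with the same profile can be much better.

**Proposition 2.** If $p\ge v^5$, a fraction $1-o(1)$ of all keys are 4-cycle-free and have $\mathrm{DFR}\le\exp(-c_4v\ln v)$ after two iterations with threshold $\lceil v/2\rceil$.

*Proof.* See Appendix E.

For example, take $v^5\le p\le v^6$ and $t=\lfloor p/(8v)\rfloor$. Almost every key has DFR at most $\exp(-c_4v\ln v)$. The key of Theorem 2 has the same profile and DFR at least $\exp(-O(v(\ln\ln v)^2))$. A profile-based filter must either accept this key or reject almost all keys.

## 6 Conclusions

In the range where the bounds of Theorem 3(i) match, the subset-sum method of [12], used at a higher level, is optimal among profile-based bounds up to a constant in the exponent. A substantially better guarantee needs more information on the key, such as the spectrum of $\mathbf\Gamma$ used in Appendix E.

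For constant $\ell$, our bounds on $\mathcal E$ in Theorem 3(i) differ by a factor of order $\ln\ln v$. The constants are too large to give conclusions for proposed parameter sets, and thresholds computed from the syndrome are not covered. Theorem 2 concerns individual keys and makes no claim about the average DFR used in $\delta$-correctness.

## A Proof of Lemma 2

We compare the parities with those of Poisson variables, whose bias $e^{-2\lambda}$ is always positive. The idea of covering the discrete gradients by a small net comes from the theory of nonlinear large deviations [4].

Let $\mathbf Q$ be the $N\times n$ incidence matrix of the sets $X_j$, with column sums $d_x\le\Delta:=\gamma m$. For $\chi\in[-1,1]^N$ put $\hat\chi=\mathbf Q^\top\chi/\Delta$, so that $|\hat\chi_x|\le d_x/\Delta\le1$. For a vector $g$, write $g(S)=\sum_{x\in S}g_x$. Call $E$ *bad* if it satisfies (1). Since $N/\Delta\le v$,
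$$\theta\sum_xd_x/\Delta\le Cv,\qquad\text{and}\qquad \sum_{x\in E}d_x/\Delta\le Cv\ \text{ for bad }E. \tag{5}$$

**Step 1: a small net.** The row and column sums give $\|\mathbf Q\|^2\le\Delta w$. The condition on pairs gives
$$\operatorname{tr}\big((\mathbf Q^\top\mathbf Q)^2\big)\le\Delta Nw+\gamma Nw^2\le2\gamma Nw^2 .$$
Hence at most $2v^{0.4}$ squared singular values exceed $v^{-0.1}\Delta w$.

Project the cube $[-1,1]^N$ onto the span of the corresponding left singular vectors. Take a maximal family of points $\chi'$ of the cube whose projections are pairwise more than $v^{-0.05}\sqrt N$ apart. Let $\mathcal G$ be the set of their images $\hat\chi'$. Comparing volumes gives $|\mathcal G|\le(3v^{0.05})^{2v^{0.4}}\le\exp(v^{0.45})$.

For every $\chi$ in the cube, some $\chi'$ in the family satisfies $\|\mathbf Q^\top(\chi-\chi')\|^2\le(1+4)v^{-0.1}\Delta wN$. The two terms come from the span and from its orthogonal complement. Therefore
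$$\hat\chi=g+\xi,\qquad g\in\mathcal G,\quad|\xi_x|\le2d_x/\Delta,\quad\theta\|\xi\|^2\le5Cv^{0.9}. \tag{6}$$

**Step 2: fixing the values on the net.** For bad $E$, let $\Sigma=\sum_{x\in E}d_x$. If $\Sigma=0$, then $g(E)=0$ on $\mathcal G$. Otherwise, sample $\lceil v^{0.6}\rceil$ members of $E$ independently, with probabilities $d_x/\Sigma$. For $g\in\mathcal G$, the variable $\Sigma g_x/d_x$ has mean $g(E)$ and modulus at most $Cv$.

By Hoeffding's inequality, its sample average errs by more than $v^{0.94}$ with probability at most $2\exp(-v^{0.48}/(2C^2))$. So some sample is accurate for all $g\in\mathcal G$. Label $E$ by $\Sigma$ and such a sample. There are at most $\exp(v^{0.8})$ labels.

Let $\mathcal B$ be the most probable class of bad sets sharing a label, and write $\Pr(\mathcal B)=e^{-I}$. Then
$$|g(E)-g(E')|\le2v^{0.94}\qquad(E,E'\in\mathcal B,\ g\in\mathcal G). \tag{7}$$
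It suffices to show that $I=\Omega(e^{-3C}v\ln v/\gamma)$, as this dominates $v^{0.8}$.

**Step 3: interpolation.** Put $\iota_x=\Pr(x\in E\mid\mathcal B)$ and $\lambda=\mathbf Q\iota$. Then $\sum_j\lambda_j\le CN$. For $0\le\tau\le1$, let $E_\tau$ keep each member of $E$ independently with probability $\tau$. Define
$$\chi^\tau_j=(-1)^{|E_\tau\cap X_j|}e^{-2(1-\tau)\lambda_j},\qquad\Phi(\tau)=\mathbb E\Big[\sum_j\chi^\tau_j\,\Big|\,\mathcal B\Big].$$
Convexity gives $\Phi(0)\ge Ne^{-2C}$, while (1) gives $\Phi(1)\le Ne^{-2C}/2$.

Given $E$, the sign in $\chi_j^\tau$ has mean $(1-2\tau)^{|E\cap X_j|}$. Differentiating gives $|\Phi'|\le4CN$ and, for $\tau<1$,
$$\Phi'(\tau)=\frac{2\Delta}{1-\tau}\,\mathbb E\big[\Xi(\hat\chi^\tau)\mid\mathcal B\big],\qquad\text{where }\ \Xi(g)=(1-\tau)\langle\iota,g\rangle-g(E\setminus E_\tau).$$
Fix $\tau$ and write $\hat\chi^\tau=g+\xi$ as in (6), with $g$ and $\xi$ functions of $E_\tau$.

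**Step 4: the term $\Xi(g)$.** By (7), $|\langle\iota,g\rangle-g(E)|\le2v^{0.94}$ for all $E\in\mathcal B$ and $g\in\mathcal G$. By (5), $\sum_{x\in E}g_x^2\le Cv$. Hoeffding's inequality and a union bound then give, for each $E\in\mathcal B$,
$$\mathbb E\max_{g\in\mathcal G}\big|g(E\setminus E_\tau)-(1-\tau)g(E)\big|=O\big(\sqrt{Cv\cdot v^{0.45}}\big).$$
Thus $\mathbb E[\Xi(g)\mid\mathcal B]=O(v^{0.94})$.

**Step 5: the term $\Xi(\xi)$.** Let $\eta=(\ln v)/50$. Suppose that $\xi$ is fixed, with $|\xi_x|\le2$ and $\theta\|\xi\|^2\le5Cv^{0.9}$. Suppose that $S$ contains the positions independently, with probabilities at most $\theta$. The inequality $e^a-1-a\le a^2e^{|a|}$ gives
$$\mathbb E\,e^{\pm\eta(\xi(S)-\mathbb E\xi(S))}\le\exp\big(\theta\eta^2e^{2\eta}\|\xi\|^2\big)\le\exp(v^{0.95}). \tag{8}$$

Work first without conditioning on $\mathcal B$, and let $E'$ be an independent copy of $E$. Given $E_\tau$, the set $E\setminus E_\tau$ contains each position outside $E_\tau$ independently, with probability $\theta_\tau=\theta(1-\tau)/(1-\theta\tau)\le\theta$. So (8) applies, given $E_\tau$, to both
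$$V_1=\xi(E')-\theta\sum_x\xi_x,\qquad V_2=\xi(E\setminus E_\tau)-\theta_\tau\sum_{x\notin E_\tau}\xi_x .$$
Now condition on $E,E'\in\mathcal B$, an event of probability $e^{-2I}$. By Jensen's inequality, the conditional means of $V_1$ and $V_2$ have modulus at most $(2I+v^{0.95})/\eta$.

After conditioning, $E'$ is still independent of $\xi$, so $\xi(E')$ and $\langle\iota,\xi\rangle$ have the same mean. Hence the mean of $\Xi(\xi)$ is that of
$$(1-\tau)V_1-V_2+\big((1-\tau)\theta-\theta_\tau\big)\sum_x\xi_x+\theta_\tau\,\xi(E_\tau).$$
We have $|(1-\tau)\theta-\theta_\tau|\le\theta^2$ and $\theta\le C/v$. By (5), the last two terms total at most $4C^2$ in modulus. Together with Step 4, this gives
$$|\Phi'(\tau)|\le\frac{2\Delta}{1-\tau}\Big(\frac{4I}\eta+O(v^{0.95})\Big).$$

**Step 6: integration.** Let $\tau_0=1-e^{-2C}/(16C)$. On $[\tau_0,1]$, the function $\Phi$ changes by at most $Ne^{-2C}/4$. It therefore drops by at least this amount on $[0,\tau_0]$. Since $-\ln(1-\tau_0)\le5C$,
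$$\tfrac14Ne^{-2C}\le10C\Delta\big(4I/\eta+O(v^{0.95})\big).$$
Here $N/\Delta=v/\gamma\ge v/\ln v$ and $e^{-2C}/C\ge e^{-3C}\ge(\ln v)^{-3}$. The error term is thus negligible, and $I=\Omega(e^{-3C}v\ln v/\gamma)$. ∎

## B Proof of Lemma 3

Choose the digits independently and uniformly. We treat the positions $x+A$; the other block is symmetric. Take $|x|\le p/2$. As $p>8q^2$, the check $x+a_i$ lies in $A+A'$ exactly when
$$x+a_i=a_k+a'_j \tag{9}$$
holds over the integers for some $k,j$. Only $|x|<4q^2$ matters. If $x+A\notin K$, then $k\ne i$, since $k=i$ gives $x=a'_j$.

Fix $x$ and $I$, and let $V$ count the solutions of (9) with $i\in I$ and $k\ne i$. Given $\delta_i$, the Sidon property allows at most one choice of $(k,j,\delta_k,\delta'_j)$. So $\mathbb EV\le|I|/9$.

Sums and nonzero differences have unique representations, so each of $i,k,j$ determines the solution. Changing one digit therefore changes $V$ by at most $2$. McDiarmid's inequality gives
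$$\Pr(V>|I|/9+v^{2/3})\le\exp(-v^{1/3}/4).$$
A union bound over the $O(v^4)$ choices of the block, $x$ and $I$ completes the proof. ∎

## C Proof of Lemma 4

Let $n_c$ be the number of members of $W$ containing check $c$, and put $\omega_c=(1-2\varepsilon)^{n_c}$. For each window, $n_c$ counts the $a_i$ with coordinate in an interval of length $h$ determined by $c$. No check is reached from both windows. The spacing of $\varphi$ gives four facts.

1. Always $n_c\le2h$, so $\rho^{30}\le\omega_c\le1$.
2. If $c$ has coordinate in $(5v-R+2,\,5v+R-2)$, then $n_c=0$.
3. If $c$ has coordinate in $[3v-R,\,5v-R-h]\cup[5v+R+h,\,7v+R]$, then one of the two intervals lies inside $[0,2v]$. So $n_c\ge h/4$ and $\omega_c\le\rho^3$.
4. Always $|n_c-n_{c'}|=O(1+|c-c'|/D)$.

Since $|W|=\Theta(hv)$, we have $|M|=O(vL)$ with probability $1-o(1)$.

Fix a position $y$. As there are no 4-cycles, the signs $\sigma_c(M\setminus\{y\})$, $c\in y$, depend on disjoint sets of positions. They are therefore independent. Their means are $\omega_c$, or $\omega_c/(1-2\varepsilon)$ if $y\in W$, and $\varepsilon=v^{-1+o(1)}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
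$$\Big|f_y(M\cup T_s)-\sum_{c\in y}\omega_c\,\sigma_c(T_s\setminus\{y\})\Big|\le v^{2/3}\quad\text{for all }y,s. \tag{10}$$
Assume (10), and note that $v^{2/3}=o(\rho^{30}v)$.

(a) Let $y\notin K$. Split its checks into runs of consecutive indices, with lengths between $v^{0.8}$ and $2v^{0.8}$. By fact 4, $\omega_c$ varies by a factor $1+o(1)$ within a run. A sign $\sigma_c(T_s)$ can be negative only for $c\in A+A'$. By Lemma 3, this concerns a fraction at most $1/9+o(1)$ of each run. By fact 1, the sum in (10) is at least $(7/9-o(1))\rho^{30}v$. For $y\in K$ and $s=0$, all the signs are positive.

(b) Let $y\in W$. Its $i$-th check satisfies fact 3 whenever $h+2\le\varphi(i)\le2v-h-2$. This excludes $O(h)$ indices. Hence $\sum_{c\in y}\omega_c\le\rho^3v+O(h)=O(h)$.

(c) The check $c=a_i+a'_j$ has coordinate within $4$ of $5v+\varphi(i)-\varphi(j)$. So $\omega_c=1$ if $|\varphi(i)-\varphi(j)|\le R-7$, and $\omega_c\le\rho^3$ if $|\varphi(i)-\varphi(j)|\ge R+h+4$. For fixed $i$, only $O(h)$ indices $j$ fall between these cases. Finally, $\sigma_c(T_s\setminus\{\alpha_i\})=-1$ exactly when $j\le s$. The sum in (10) is thus $-\psi(i,s)+O(h)$. The same argument applies to $\alpha'_i$. ∎

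## D Proof of Lemma 5

Put $G=\rho^2v/100$ and $Y=\lceil\rho^{5/2}v\rceil$. Taking $\rho_0$ small makes $h/Y$, $Y/G$ and $G/R$ smaller than any required constant.

**The neighbours of an index.** For $0\le x\le v$, define $r=r(x)>0$ by
$$R=\varphi(x+r)-\varphi(x)=r\varphi'(x)+r^2/v .$$
Then $R/4\le r\le R$. The function $x+r(x)$ has derivative $\varphi'(x)/\varphi'(x+r)\in[1/4,1]$, so $x-r(x)$ has derivative in $[1,2]$.

The neighbours of $i$ form an interval ending at $\min(v,\lfloor i+r(i)\rfloor)$. It contains every index $j$ with $i-r(i)-2G\le j\le i$, because
$$\varphi(i)-\varphi(j)\le(r+2G)\varphi'(i)\le R-r^2/v+6G\le R .$$

Let $s_0$ be the least nonnegative integer with $s_0-r(s_0)\ge G$, and put $s_1=s_0+Y$. Then $s_0-r(s_0)\le G+2$ and $s_1\le3R$. We claim that
$$
\begin{aligned}
&\psi(i,s_0)\ge0 &&(i\le s_1), &&(11)\\
&G-k\le\psi(s_0+k,s_0)\le G+3-k/4 &&(1\le k\le Y), &&(12)\\
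&\psi(i,s_0)\le G+3-Y/4 &&(i>s_1), &&(13)\\
&\psi(i,i)\ge G+Y &&(i>s_1). &&(14)
\end{aligned}
$$

For $i\le s_1$ we have $i-r(i)\le G+2+2Y\le2G$. So the neighbours of $i$ are exactly $1,\dots,\lfloor i+r(i)\rfloor$. For $i=s_0+k$ this gives $\psi(i,s_0)=2s_0-\lfloor i+r(i)\rfloor$, and (12) follows. Also $i+r(i)\le2s_0-G+Y\le2s_0$, which gives (11).

Now let $i>s_1$. If $i$ has no neighbour $j\le s_0$, then $\psi(i,s_0)\le0$. Otherwise its neighbours include $s_0+1,\dots,\lfloor s_1+r(s_1)\rfloor$, so $\psi(i,s_0)\le\psi(s_1,s_0)$. This proves (13). Finally, $\psi(i,i)\ge\min(i-r(i),2G)\ge G+Y$, which is (14).

**Choosing the seed.** Start from the state $M\cup T_{s_0}$. Add the members of $Z=T_{s_1}\setminus T_{s_0}$ one at a time, always taking a remaining member of largest gain. Let $g^*$ be the smallest of the $2Y$ gains used. Let $M\cup T$ be the state just before a step with gain $g^*$. The rest of this greedy order proves (b).

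We next locate $g^*$ and $T$. For $s_0<i,j\le s_1$, the check $a_i+a'_j$ belongs to no member of $W$, by fact 2 of Appendix C. It is therefore satisfied in state $M\cup T_{s_0}$. Adding a primed member of $Z$ thus raises the gain of every remaining unprimed member by exactly $2$, and leaves the other primed members unchanged. The same holds with the roles exchanged.

Suppose that a proper subset $S\subset Z$ has been added, with $k$ unprimed and $k'$ primed members. By symmetry, assume $k\le k'$. Some $\alpha_i\in Z\setminus S$ has $i\le s_0+k+1$. By Lemma 4(c) and (12), its gain is at least
$$G-k+2k'-O(h)\ge G+|S|/2-O(h).$$
The first greedy step has gain at most $G+O(h)$. Consequently
$$g^*=G+O(h),\qquad|T\setminus T_{s_0}|=O(h).$$

**Proof of (a).** The fields in states $M\cup T$ and $M\cup T_{s_0}$ differ by $O(h)$. In state $M\cup T$, the gains are therefore bounded as follows.

- Positions outside $K$ have gain at most $O(h)$, by Lemma 4(a,b).
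- Members of $T$ have gain at most $O(h)$, by Lemma 4(c) and (11).
- Members of $K\setminus T_{s_1}$ have gain at most $G-Y/4+O(h)$, by Lemma 4(c) and (13).
- Members of $Z\setminus T$ have gain at most $g^*$, by the greedy rule.

All these bounds are at most $g^*$. In state $M$, every gain is at most $O(h)\le g^*$, by Lemma 4(a,b).

**Proof of (c).** The fields in states $M\cup S$ and $M\cup T_s$ differ by at most $4d<\rho^{30}v/2$. By Lemma 4(a), positions outside $K\cup M$ keep a negative gain. A member of $T_{s+d}\setminus S$ with index $i$ has gain at least
$$\psi(i,s)-O(h)\ge\psi(i,i)-2d-O(h)\ge G+Y-O(h)>g^*,$$
by Lemma 4(c), (14) and $d\le h$. ∎

## E Proof of Proposition 2

Draw the $2v$ elements of $A$ and $A'$ independently and uniformly from $\mathbb Z_p$. With probability $1-O(v^4/p)$ they are distinct and form a Sidon set, so the key is 4-cycle-free. By Hoeffding's inequality, with probability $1-o(1)$ all nontrivial character sums over $A$ and over $A'$ have modulus at most $v^{0.6}$. Then $\mathbf\Gamma=\mathbf H^\top\mathbf H-v\mathbf I$, computed over the reals, has norm at most $2v^{1.2}$ on the vectors orthogonal to the all-one vector.

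Follow the proof of Theorem 1 with $C=1$ and $\theta=t/n\le1/(16v)$. For a set $Z$ of $m$ positions, let $\xi=\mathbf\Gamma\mathbf 1_Z/m\in[0,1]^n$. Then
$$\theta\sum_x\xi_x\le v/8,\qquad\theta\|\xi\|^2\le\theta\Big(\frac{4v^4}n+\frac{4v^{2.4}}m\Big)\le v^{0.6}.$$
For independent errors, (8) and Markov's inequality give
$$\Pr(\xi(E)>v)\le\exp(-7\eta v/8+v^{0.95}),\qquad \eta=(\ln v)/50 .$$
Outside this event, the right-hand side of (3) is at most $N$, and Lemma 2 applies. Multiplying the sum of the two probabilities by $(n+1)n^m$ gives $\mathrm{DFR}\le\exp(-c_4v\ln v)$. ∎
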